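# On the Best Possible Troll-Trust Mistake Bound for Edge Sign Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The troll-trust features of a signed directed graph $G=(V,E)$ record, at each node, the fractions of negative outgoing and incoming edges. Le Falher, Cesa-Bianchi, Gentile and Vitale bounded the mistakes of online edge sign prediction in terms of a function $\Psi$ of these features. We determine how far this can be improved by any bound that depends on the labels only through the same features. Let $\Psi^*$ be half the largest Hamming distance between two labelings having the given features. On every graph, and for every attainable value of the features, every algorithm makes at least $\Psi^*-5\sqrt{|V|\Psi^*}$ expected mistakes on some labeling with exactly those features. Conversely, a polynomial-time algorithm that is not told the features makes at most $\Psi^*+O(\sqrt{|V|\Psi^*}+|V|\ln^3|V|)$ expected mistakes. For algorithms that know the graph and have unlimited time, we find the optimal excess over $\Psi^*$, as a nondecreasing function of $\Psi^*$, up to a constant factor on every graph. The measure $\Psi^*$ can be zero when $\Psi$ is nearly $|E|/2$. Yet under the troll-trust generative model with uniform prior on complete bipartite graphs, the two agree to first order. There, no bound of this kind certifies an asymptotic error rate below $3/8$, although the Bayes error is $1/3$.

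## 1 Introduction

Links in a social network may express hostility as well as friendship, and the sign of a link is often harder to observe than its existence. Two statistics of a user are especially helpful in guessing signs. *Trollness* is the fraction of the user's outgoing links that are negative, and *untrustworthiness* is the same fraction for incoming links.

Le Falher, Cesa-Bianchi, Gentile and Vitale [12] studied these troll-trust features from two sides. In a batch setting, they introduced a generative model whose Bayes classifier has the form $\mathrm{sgn}(p_i+q_j-1)$, together with a quadratic measure $\Psi^2$ of label irregularity. In an adversarial online setting, they used another measure $\Psi$ and gave an algorithm making $\Psi+O(\sqrt{|V|\Psi}+|V|)$ expected mistakes. They also showed that, for $K\le|E|/2$, labelings with $\Psi\le K$ can force $K/2$ mistakes, and nearly $K$ when $K$ is fixed and $|E|$ grows.

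That lower bound concerns the hardest labeling with a given value of $\Psi$. It leaves open whether a different function of the same features would give a much better guarantee. We identify the best such function, up to lower-order terms. It is the quantity $\Psi^*$ equal to half the diameter of the set of labelings that share the features.

We first prove a lower bound of $\Psi^*-5\sqrt{|V|\Psi^*}$ for each graph and each attainable value of the features. It holds even if the learner is told the features and the edges arrive in random order. We then give algorithms with leading term $\Psi^*$ that are not told the features. Their square-root term has the same form as in [12], with no logarithmic factor. One runs in polynomial time. The other is inefficient and needs the graph in advance, but its lower-order terms are optimal on every graph.

Finally, we compare $\Psi^*$ with the earlier measures. We always have $\Psi^*\le\min\{\Psi,2\Psi^2\}$, and $\Psi^*$ can vanish while $\Psi$ is close to $|E|/2$. On complete bipartite graphs labeled by the generative model with uniform prior, however, the leading term of [12] cannot be improved by any function of the features.

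### 1.1 Related work

The one-sided versions of $\Psi$ appear in [13], which studies active learning. Mistake bounds for undirected signed graphs, based on correlation clustering, are given in [2]. We know of no earlier lower bound that holds for each fixed value of the troll-trust features.

Minimax classification under moment constraints was studied by Balsubramani and Freund [1] and by Farnia and Tse [7]. The loss $\ell$ used below is the minimax hinge loss of [7], and the duality step in Theorem 1 is an instance of theirs. In these works the adversary may meet the constraints in expectation, and the learner gets no feedback. Our adversary must meet them exactly while revealing the labels one at a time.

The dual problem is a relative of the *agony* of Gupte et al. [9], which ranks the nodes of a directed graph and is dual to its largest Eulerian subgraph. On complete bipartite graphs, labelings with given features are binary matrices with given row and column sums [14]. Distances between such matrices are studied in discrete tomography, e.g., [6]. Work related to our algorithms is discussed at the end of Section 5.

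## 2 Notation and Preliminaries

Let $G=(V,E)$ be a directed graph with $|V|\ge2$, no parallel edges and no isolated nodes. A labeling $Y$ gives each edge a sign $y_e\in\{-1,+1\}$.

As in the reductions of [12], we split each node $i$ into two copies $i_{\rm out}$ and $i_{\rm in}$, which we call *ports*. Edge $(i,j)$ joins $i_{\rm out}$ to $j_{\rm in}$. This turns $E$ into a simple bipartite graph on a set $W$ of $n=2|V|$ ports. When we write $e=uv$, the port $u$ is the out-port. For $h\in\mathbb R^W$ we set $h_e=h_u-h_v$.

Let $d_v$ be the degree of port $v$. For $z\in\mathbb R^E$, let $s_v(z)=\sum_{e\ni v}z_e$ be its *signed degree*. The fraction of negative edges at $v$ is $\frac12(1-s_v(Y)/d_v)$, so knowing the troll-trust features is the same as knowing the vector $s(Y)$. The *class* of $Y$ is
$$[Y]=\{Y'\in\{-1,+1\}^E: s(Y')=s(Y)\}.$$

The two measures of [12] are
$$\Psi(Y)=\min\{\Psi_{\rm out}(Y),\Psi_{\rm in}(Y)\},\qquad \Psi^2(Y)=\min_{p,q}\sum_{(i,j)\in E}\Big(\frac{1+y_{i,j}}2-\frac{p_i+q_j}2\Big)^2 .$$
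Here $\Psi_{\rm out}$ sums $(d_v-|s_v(Y)|)/2$ over the out-ports, and $\Psi_{\rm in}$ does so over the in-ports. Both $\Psi$ and $\Psi^2$ are constant on classes.

In the *online* setting, an adversary fixes $Y$ and an order of the edges. The learner predicts each sign and then sees it. We write $\mathbb E M_A(Y)$ for the expected number of mistakes of a randomized algorithm $A$ under the worst order. Algorithms know $G$ unless we say otherwise. In the *batch* setting, the learner sees the signs of a uniformly random set of $\alpha|E|$ edges and predicts the others.

A **troll-trust bound** on $G$ is a function $B$ of the labeling that is constant on classes, and for which some algorithm $A$ satisfies $\mathbb E M_A(Y)\le B(Y)$ for all $Y$. The online guarantee of [12] is an example.

## 3 A Regularity Measure for Edge Labels

Define
$$\Psi^*(Y)=\frac12\max_{Y',Y''\in[Y]}\big|\{e:y'_e\ne y''_e\}\big| .$$
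To describe this quantity through classifiers, let
$$\ell(t)=\max\Big\{0,\frac{1-t}2,-t\Big\}=\frac{\max\{1,|t|\}-t}{2},\qquad L(h,Y)=\sum_{e\in E}\ell(y_eh_e).$$
A *ranking* is a vector $h$ with $h_u=2r_u+1$ on out-ports and $h_v=2r_v$ on in-ports, for some $r\in\{1,\dots,n\}^W$. For a ranking, every $h_e$ is odd and $|h_e|<2n$. An edge then costs nothing if $\mathrm{sgn}(h_e)=y_e$, and costs $|h_e|$ otherwise. All proofs are in the appendix.

**Theorem 1.** *For every graph and every labeling $Y$,*
$$\Psi^*(Y)=\min_{h\in\mathbb R^W}L(h,Y)=\max\Big\{\frac12\sum_e(1-|z_e|)\;:\;z\in[-1,1]^E,\ s(z)=s(Y)\Big\}.\tag{1}$$
*The minimum is attained by a ranking that can be computed from $G$ and $s(Y)$ in polynomial time. Moreover, $\Psi^*(Y)\le\min\{\Psi(Y),2\Psi^2(Y)\}$.*

The optimal ranking errs on at most $\Psi^*$ edges of every labeling in the class. By the definition of $\Psi^*$, no fixed classifier does better. Its predictions are $\mathrm{sgn}(p_i+q_j-1)$, where $p_i=h_{i_{\rm out}}/(2n+1)$ and $q_j=1-h_{j_{\rm in}}/(2n+1)$. Thus a minimax predictor given the features can always be found among the Bayes classifiers of [12], with no stochastic assumption.

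The gap between $\Psi^*$ and $\Psi$ can be nearly as large as possible. Take nodes $1,\dots,N$, with an edge $(i,j)$ whenever $1\le|i-j|\le k$, and make it positive exactly when $i>j$. The choice $h_{i_{\rm out}}=h_{i_{\rm in}}=i$ shows that $\Psi^*=0$. All but $2k$ nodes have both features equal to $1/2$, so $\Psi=(\frac12-o(1))|E|$ when $k=o(N)$.

## 4 Lower Bounds in the Online Setting

Two distant labelings in a class are not enough to defeat an online learner, since one revealed sign can tell them apart. The next result shows that feedback nevertheless helps very little.

**Theorem 2.** *For every graph and every labeling $Y$ there is a distribution on $[Y]$ with the following property. Draw the labels from it and present the edges in an independent, uniformly random order. Then, for each integer $0\le m\le|E|$, every algorithm makes in expectation at least*
$$\Big(1-\frac m{|E|}\Big)\Psi^*(Y)-5\sqrt{|V|\,\Psi^*(Y)}$$
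*mistakes after round $m$, even if it knows the distribution and the order. In particular, every troll-trust bound $B$ satisfies*
$$B(Y)\ge\Psi^*(Y)-5\sqrt{|V|\,\Psi^*(Y)}\qquad\text{for all }Y.$$

The adversary fixes all signs outside a subgraph with $2\Psi^*$ edges. On that subgraph it uses a uniformly random labeling with zero signed degrees. This labeling can have about $|V|\ln(|E|/|V|)$ fewer bits of entropy than fair coins. We show that only $O(|V|\ln(2/\theta))$ of these bits are lost before the last $\theta$ fraction of the edges, which is why no logarithm appears in the bound.

The order of the subtracted term cannot be reduced in general. Suppose all ports have degree $d$ and $s(Y)=0$. Then $-Y\in[Y]$, so $\Psi^*=|E|/2$. Cover [5] showed that any function on $\{-1,+1\}^d$ with mean $d/2$, which changes by at most $1$ under a single flip, is the expected number of mistakes of some predictor. Apply this at each out-port to $(d+|S|-\mathbb E|S|)/2$, where $S$ is the sum of the signs and the mean is over fair coins. The result is $\Psi^*-\Omega(\sqrt{|V|\Psi^*})$ mistakes on the whole class.

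## 5 Algorithms in the Online Setting

The lower-order terms depend on the degrees through two quantities:
$$R_G(K)=\inf_{\lambda\ge1}\Big\{\frac K\lambda+\sum_{v\in W}\min\{\sqrt{d_v},\lambda\}\Big\},\qquad \Lambda_G=\sum_{v\in W}\ln(1+d_v).$$
On every graph, $R_G(K)=O(\sqrt{|V|K}+|V|)$ and $\Lambda_G\le2|V|\ln(1+|E|/|V|)$. Both estimates are tight when all ports have the same degree and $K\le|E|/2$.

**Theorem 3.** *(a) For every graph $G$ there is an algorithm $A$, not necessarily efficient, such that for all $Y$*
$$\mathbb E M_A(Y)\le\Psi^*(Y)+O\big(R_G(\Psi^*(Y))+\Lambda_G\big).$$
*(b) There is a polynomial-time algorithm $A$, given only $V$ in advance, such that for all graphs on $V$ (isolated nodes allowed) and all $Y$*
$$\mathbb E M_A(Y)\le\Psi^*(Y)+O\big(\sqrt{|V|\,\Psi^*(Y)}+|V|\ln^3|V|\big).$$
*The hidden constants are absolute.*

Exponential weights over one optimal ranking per class would give a term $\sqrt{\Lambda_G\Psi^*}$. To avoid it, we observe that a ranking pays more than one unit for an error on any edge with $|h_e|>1$. These edges can therefore be learned at a constant learning rate. On edges with $|h_e|=1$, the prediction depends only on the parities of the $r_v$, which take $n$ bits to describe. Part (b) replaces the enumeration by logarithmically many semidefinite relaxations, one for each scale of $|h_e|$.

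Both lower-order terms in (a) are needed on every graph.

**Theorem 4.** *Fix $G$, and let $f$ be nondecreasing. If $\Psi^*+f(\Psi^*)$ is a troll-trust bound on $G$, then*
$$f(K)\ge\max\{R_G(K)/12,\ \Lambda_G/8\}\qquad\text{for all }K\ge0.$$
*If $\Psi+f(\Psi)$ is a troll-trust bound on $G$, then $f(K)\ge R_G(K)/12$ for all $K\ge0$.*

The last statement shows that the term $O(\sqrt{|V|\Psi}+|V|)$ of [12] is itself optimal on regular graphs.

**Further related work.** Predicting as well as the best ranking of $n$ items over $T$ rounds is the online gambling problem. Hazan, Kale and Shalev-Shwartz [10] obtain regret $O(\sqrt{nT\ln^3n})$ in polynomial time, and $\Omega(\sqrt{nT\ln n})$ is necessary when the pairs are arbitrary [11]. Combined with Theorem 1, their algorithm already has leading term $\Psi^*$. Theorem 3 replaces $T$ by $\Psi^*$ and removes the logarithms from the square root. Our reduction to fair coins follows the ideas of Cover [5] and Filmus et al. [8]. The log-determinant regularizer was used for pairwise prediction by Christiano [4].

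## 6 Consequences in the Batch Setting

Theorem 2 with $m=\alpha|E|$ applies to batch learners, which simply ignore the later feedback. Every batch learner therefore makes at least $(1-\alpha)\Psi^*-5\sqrt{|V|\Psi^*}$ expected test mistakes on some member of each class. The leading term is attained without a generative model.

**Corollary 5.** *A polynomial-time batch algorithm makes, on every graph and labeling, at most*
$$(1-\alpha)\Psi^*(Y)+O\Big(\sqrt{|V|\,\Psi^*(Y)/\alpha}+\frac{|V|\ln^3|V|}{\alpha}\Big)$$
*test mistakes in expectation.*

Now consider the generative model of [12], where the signs are independent given $p,q$, and $\mathbb P(y_{i,j}=1)=(p_i+q_j)/2$. We take the uniform prior, under which their label propagation algorithm was derived.

**Theorem 6.** *Let $G$ consist of all $N^2$ edges from $N$ sources to $N$ sinks, and let all $p_i,q_j$ be independent and uniform on $[0,1]$. With probability tending to one, both $\Psi^*(Y)$ and $\Psi(Y)$ equal $(\frac38+o(1))|E|$, while the Bayes classifier errs on $(\frac13+o(1))|E|$ edges.*

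By Theorem 2, every troll-trust bound is at least $(\frac38-o(1))|E|$ on such labelings. A worst-case guarantee that approaches the Bayes error here must depend on more than the features.

Real networks behave differently. The following values are taken or computed from the rounded entries in Table 1 of [12]. They indicate that $\Psi^*$ is smaller than $\Psi$ by at least 11% to 21%, depending on the dataset. We have not computed $\Psi^*$ itself on these data.

| | Citations | Wikipedia | Slashdot | Wik. Edits | Epinion |
|---|---|---|---|---|---|
| $\Psi$ per edge | .191 | .142 | .143 | .086 | .074 |
| $2\Psi^2$ per edge (bounds $\Psi^*$) | .152 | .126 | .118 | .068 | .062 |

## 7 Conclusions and Open Problems

Among mistake bounds that depend only on the troll-trust features, $\Psi^*$ is the best leading term for every graph and every value of the features. We do not know whether the additive term $\Lambda_G$ can be attained in polynomial time. We also do not know whether Theorem 3(b) can be matched by an algorithm as fast as that of [12], which updates only a few weights in each round.

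## A Proofs from Section 3

Call a labeling of a set of edges *balanced* if all its signed degrees are zero.

**Proof of Theorem 1.** The sum $\sum_e y_eh_e$ depends on $Y$ only through $s(Y)$, and hence so does $L(h,Y)$. Let $Y',Y''\in[Y]$. Each edge on which they differ contributes $\ell(h_e)+\ell(-h_e)\ge1$ to $L(h,Y')+L(h,Y'')=2L(h,Y)$. Since $\ell\ge0$, we get $\Psi^*(Y)\le\min_hL(h,Y)$.

Next, $\max\{1,|t|\}=\max_{|z|\le1}(1-|z|+zt)$, so
$$L(h,Y)=\max_{z\in[-1,1]^E}\frac12\sum_e\big(1-|z_e|+(z_e-y_e)h_e\big).$$
The sum $\sum_e(z_e-y_e)h_e$ vanishes for all $h$ exactly when $s(z)=s(Y)$. Linear programming duality now gives the second equality in (1).

Write $z=z^+-z^-$ with $z^\pm\in[0,1]^E$. The maximization becomes a minimum-cost flow problem with integer data, so it has an optimum $z\in\{-1,0,1\}^E$. Let
$$H=\{e:z_e=0\},$$
and let $k_v$ be the degree of $v$ in $H$. The optimal value is $|H|/2$. Modulo 2 we have $d_v\equiv s_v(Y)=s_v(z)\equiv d_v-k_v$, so every $k_v$ is even.

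Thus $H$ splits into edge-disjoint cycles, all of even length because $H$ is bipartite. Alternating the signs along them gives a balanced labeling $x$ of $H$. Any balanced labeling of $H$, extended by $z$ outside $H$, belongs to $[Y]$. Applying this to $x$ and $-x$ shows that $\Psi^*(Y)\ge|H|/2$. This proves (1), and also
$$|H|=2\Psi^*(Y).\tag{2}$$

To obtain a ranking, take an optimal $h$ and draw $\theta$ uniformly from $[0,1)$. Set $r_u=\lfloor(h_u-1)/2+\theta\rfloor$ on out-ports and $r_v=\lfloor h_v/2+\theta\rfloor$ on in-ports. The variable $2(r_u-r_v)+1$ has mean $h_e$ and takes at most two values, which are consecutive odd integers. Since $\ell$ is affine between consecutive odd integers, the expected loss is unchanged. Hence each of the at most $n+1$ outcomes of positive probability is optimal.

Take one such outcome and replace each $r_v$ by its position among the distinct values of $r$. This preserves the sign of $2(r_u-r_v)+1$ and does not increase its absolute value. The result is an optimal ranking, and all steps take polynomial time.

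Finally, let $h$ equal the majority sign at each out-port and $0$ at each in-port. Then $L(h,Y)=\Psi_{\rm out}(Y)$, and the in-ports are symmetric. Given $p,q$, let instead $h_{i_{\rm out}}=p_i$ and $h_{j_{\rm in}}=1-q_j$. The objective defining $\Psi^2$ equals $\frac14\sum_e(1-y_eh_e)^2$. Since $\ell(2t)\le(1-t)^2/2$ for all real $t$, the loss $L(2h,Y)$ is at most twice this objective. ∎

## B Proofs from Section 4

We use two counting lemmas. The first is Schrijver's bound [15] on Eulerian orientations, whose short proof we include.

**Lemma 1.** *If $H\subseteq E$ has even degrees $k_v$, then it has at least $2^{|H|}\prod_{v:k_v>0}(2k_v)^{-1/2}$ balanced labelings.*

*Proof.* Pair up the edges at every port with $k_v>0$, which can be done in $\prod_v(k_v-1)!!$ ways. Each system of pairs splits $H$ into closed trails of even length. So at least one labeling gives opposite signs to all paired edges, and any such labeling is balanced. Each balanced labeling arises from exactly $\prod_v(k_v/2)!$ systems. The number of balanced labelings is therefore at least
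$$\prod_v\frac{(k_v-1)!!}{(k_v/2)!}=2^{|H|}\prod_v2^{-k_v}\binom{k_v}{k_v/2}.$$
It remains to use $2^{-k}\binom k{k/2}\ge(2k)^{-1/2}$ for even $k\ge2$. ∎

**Lemma 2.** *Let $F\subseteq E$ have degrees $f_v$, and let $S\subseteq W$. At most $2^{|F|}\prod_{v\in S}\big(3/(f_v+1)\big)^{1/2}$ labelings of $F$ have any prescribed vector of signed degrees.*

*Proof.* Order the ports, and let $g_v$ count the edges of $F$ from $v$ to later ports. Reveal a uniformly random labeling port by port. At port $v$, the sum of $g_v$ fresh signs must take a specified value. This has probability at most $2^{-g_v}\binom{g_v}{\lfloor g_v/2\rfloor}\le(g_v+1)^{-1/2}$.

The graph is simple, so under a uniformly random order $g_v$ is uniform on $\{0,\dots,f_v\}$. Hence
$$\mathbb E\ln(g_v+1)=\frac{\ln (f_v+1)!}{f_v+1}\ge\ln\frac{f_v+1}3 .$$
Choose an order for which $\sum_{v\in S}\ln(g_v+1)$ is at least its mean. ∎

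**Proof of Theorem 2.** Take $z$ and $H$ from the proof of Theorem 1. Use the signs $z$ outside $H$ and a uniformly random balanced labeling $x$ on $H$. Every outcome lies in $[Y]$. Generate the order by independent uniform arrival times $\tau_e\in[0,1]$. For $e\in H$, let
$$\beta_e=\mathbb E[x_e\mid\text{all arrival times, and the labels of edges arriving before }e].$$
Given this information, any learner errs on $e$ with probability at least $(1-|\beta_e|)/2$. By (2), its expected number of mistakes after round $m$ is at least
$$\Big(1-\frac m{|E|}\Big)\Psi^*(Y)-\frac12\,\mathbb E\sum_{e\in H}|\beta_e| .\tag{3}$$

For $0<\theta\le1$, let $F_\theta=\{e\in H:\tau_e>1-\theta\}$, with degrees $f_v$. Condition on the arrival times. A labeling of $H\setminus F_\theta$ prescribes the signed degrees of its balanced completions on $F_\theta$. By Lemmas 1 and 2, its probability is at most
$$2^{-|H\setminus F_\theta|}\prod_{v:k_v>0}\Big(\frac{6k_v}{f_v+1}\Big)^{1/2}.$$
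So the relative entropy of the labels on $H\setminus F_\theta$, with respect to fair coins, is at most the logarithm of the product over $v$. By the chain rule and Pinsker's inequality, it is at least $\frac12\sum_{e\in H\setminus F_\theta}\mathbb E[\beta_e^2\mid\tau]$.

Now $f_v$ is binomial with parameters $k_v$ and $\theta$, so $\mathbb E[1/(f_v+1)]\le1/(\theta(k_v+1))$. Averaging over the arrival times and using Jensen's inequality gives
$$\mathbb E\sum_{e\in H\setminus F_\theta}\beta_e^2\le n\ln\frac6\theta .\tag{4}$$

Almost surely, the sets $F_{2^{1-j}}\setminus F_{2^{-j}}$, for $j\ge1$, partition $H$. Their expected sizes are $2^{-j}|H|$. Apply Cauchy–Schwarz on each set, together with (4) at $\theta=2^{-j}$:
$$\mathbb E\sum_{e\in H}|\beta_e|\le\sqrt{n|H|}\,\sum_{j\ge1}\sqrt{2^{-j}(\ln6+j\ln2)} .$$
By Cauchy–Schwarz again, the square of the last sum is at most
$$\Big(\sum_{j\ge1}2^{-j/2}\Big)\sum_{j\ge1}2^{-j/2}(\ln6+j\ln2)=(1+\sqrt2)\big((1+\sqrt2)\ln6+(4+3\sqrt2)\ln2\big)<25 .$$
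Since $n|H|=4|V|\Psi^*(Y)$, substituting in (3) proves the first claim. An algorithm that attains a troll-trust bound $B$ makes at most $B(Y)$ expected mistakes on every member of $[Y]$, in every order. Taking $m=0$ proves the second claim. ∎

## C Proofs from Section 5

### C.1 From potentials to algorithms

A *state* $\sigma$ is a set of labeled edges $(e,y)$, with each edge occurring at most once. We write $\sigma\subseteq Y$ if its labels agree with $Y$. A real function $U$ of the state is *fair* if, for every edge $e$ not in $\sigma$,
$$U(\sigma+(e,+1))+U(\sigma+(e,-1))\le2U(\sigma).$$
Constants are fair, as are sums and positive multiples of fair functions.

**Lemma 3.** *Let $U$ be fair with $U(\emptyset)\ge0$, and let $0\le\kappa\le\frac12$. Suppose that*
$$U(\sigma)\ge(1-\kappa)|\sigma|-2\Psi^*(Y)\qquad\text{whenever }\sigma\subseteq Y.$$
*Then an algorithm that evaluates $U$ twice per round satisfies $\mathbb E M_A(Y)\le(1+2\kappa)\Psi^*(Y)+U(\emptyset)$.*

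*Proof.* Put $U'=U/(1-\kappa)$ and start from $\sigma=\emptyset$. On edge $e$, compute
$$\delta=\tfrac12\big(U'(\sigma+(e,+1))-U'(\sigma+(e,-1))\big),$$
and predict $+1$ with probability $(1+\delta)/2$, clipped to $[0,1]$. After seeing $y$, add $(e,y)$ to $\sigma$ unless $y\delta\ge1$.

If $y\delta\ge1$, no mistake occurs. Otherwise the mistake probability is at most $(1-y\delta)/2$, and by fairness $U'$ increases by at most $y\delta$. For the final state $\sigma$ this gives
$$2\,\mathbb E M_A(Y)\le|\sigma|-U'(\sigma)+U'(\emptyset)\le\frac{2\Psi^*(Y)+U(\emptyset)}{1-\kappa}.$$
Conclude with $1/(1-\kappa)\le1+2\kappa\le2$. ∎

An error of $\varepsilon$ in computing $\delta$ adds at most $\varepsilon/2$ per round to this bound, so inverse polynomial precision suffices.

The mistake probabilities of this algorithm are determined by $Y$ and the order. We can therefore combine $N$ such algorithms by exponential weights. Over at most $T$ rounds, this adds at most $\sqrt{(T/2)\ln N}$ expected mistakes to those of the best one [3, Theorem 2.2].

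Let $g=1-2\ell$. For odd $t$, we have $g(t)=1$ if $t>0$ and $g(t)=1+2t$ if $t<0$. Since $\ell\ge0$, an optimal ranking $h$ for $Y$ satisfies
$$\sum_{(e,y)\in\sigma}g(yh_e)\ge|\sigma|-2\Psi^*(Y)\qquad\text{for all }\sigma\subseteq Y.\tag{5}$$

### C.2 Proof of Theorem 3(a)

On odd integers write $g=\chi+\rho$, where $\chi(t)=\sin(\pi t/2)$. We build potentials for the two parts separately.

*The remainder.* We have $\rho(\pm1)=0$. For odd $t\ge3$, we have $\rho(t)\le2$ and $\rho(-t)\le-6$. Since $\exp(1/2)+\exp(-3/2)<2$, it follows that $\exp(\rho(t)/4)+\exp(\rho(-t)/4)\le2$ for every odd $t$.

Let $\mathcal R$ contain one optimal ranking for each class. Each $s_v$ takes at most $d_v+1$ values, so $\ln|\mathcal R|\le\Lambda_G$. By concavity of the logarithm, the function
$$U_0(\sigma)=4\ln\sum_{h\in\mathcal R}\exp\Big(\frac14\sum_{(e,y)\in\sigma}\rho(yh_e)\Big)$$
is fair. It satisfies $U_0(\emptyset)\le4\Lambda_G$, and $U_0(\sigma)\ge\sum_\sigma\rho(yh_e)$ for all $h\in\mathcal R$.

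*The parities.* For a ranking and an edge $e=uv$, we have $\chi(yh_e)=y\,x_ux_v$, where $x_v=(-1)^{r_v}$. Fix a power of two $\lambda\ge1$. For $\mu\in\{1,2,4,\dots,\lambda\}$, let $W_\mu=\{v:d_v\ge\mu^2\}$. Put each edge in the set $E_\mu$ for the largest such $\mu$ with both its ends in $W_\mu$. Let $\sigma_\mu$ be the part of $\sigma$ in $E_\mu$, and define
$$U_\mu(\sigma)=\mu\ln\sum_{x\in\{-1,+1\}^{W_\mu}}\exp\Big(\frac1\mu\sum_{(uv,y)\in\sigma_\mu}y\,x_ux_v\Big)-\frac{|\sigma_\mu|}{2\mu}.$$
This function is fair, by concavity of the logarithm and $\mu\ln\cosh(1/\mu)\le1/(2\mu)$. For every ranking it is at least $\sum_{\sigma_\mu}\chi(yh_e)-|\sigma_\mu|/(2\mu)$.

If $\mu<\lambda$, every edge of $E_\mu$ has an end in $W_\mu$ of degree less than $4\mu^2$. Hence $|\sigma_\mu|/(2\mu)\le2\mu|W_\mu|$. Set
$$Q=\sum_\mu\mu|W_\mu|\le2\sum_v\min\{\sqrt{d_v},\lambda\},\qquad U=U_0+\sum_\mu U_\mu+2Q .$$
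Then $U(\sigma)\ge\sum_\sigma g(yh_e)-|\sigma|/(2\lambda)$ for all $h\in\mathcal R$, and $0\le U(\emptyset)\le4\Lambda_G+3Q$. By (5) and Lemma 3 with $\kappa=1/(2\lambda)$,
$$\mathbb E M_A(Y)\le\Psi^*+\frac{\Psi^*}{\lambda}+6\sum_v\min\{\sqrt{d_v},\lambda\}+4\Lambda_G .$$

*Tuning.* Combine the algorithms for all powers of two $\lambda\le2|V|^2$. The best of them has excess $O(R_G(\Psi^*)+\Lambda_G)$. Indeed, rounding $\lambda$ to a power of two loses a factor of at most two, and raising $\lambda$ beyond $|V|^2$ gains at most $1$.

The combination costs $O(\sqrt{|E|\ln(1+|V|)})$. Since no node is isolated, $\Lambda_G\ge|V|\ln2$. Since $d_v\le|V|$, concavity gives $\Lambda_G\ge2|E|\ln(1+|V|)/|V|$. Multiplying these inequalities shows that the cost is $O(\Lambda_G)$. ∎

### C.3 Proof of Theorem 3(b)

Let $\mathcal C$ be the set of positive definite Hermitian matrices indexed by $W$ with unit diagonal. For $0<b\le1$, define
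$$\Gamma_b(\sigma)=\max_{X\in\mathcal C}\Big\{\sum_{(uv,y)\in\sigma}\big(y\,\mathrm{Im}X_{uv}-b\,(1-\mathrm{Re}X_{uv})\big)+\frac8b\ln\det X\Big\}.$$
The maximum is attained, because $\mathcal C$ is bounded and the objective tends to $-\infty$ near singular matrices. Hadamard's inequality gives $\Gamma_b(\emptyset)=0$.

**Lemma 4.** *The function $\Gamma_b$ is fair.*

*Proof.* Put $\nu=8/b$, and let $X$ be the maximizer for $\sigma$. By first-order optimality, the objective at any $X'\in\mathcal C$ equals
$$\Gamma_b(\sigma)+\nu\,(\ln\det Z-\mathrm{tr}\,Z+n),\qquad Z=X^{-1/2}X'X^{-1/2}.$$
Consider a new example $(uv,y)$. Let $\mathbf 1_u,\mathbf 1_v$ be the coordinate vectors and put $w=\mathbf 1_u-\mathbf 1_v$. The example adds $\mathrm{tr}(\Delta X')$ to the objective, where
$$\Delta=\frac{\mathrm iy}2\,(w\mathbf 1_v^*-\mathbf 1_vw^*)-\frac b2\,ww^* .$$

Let $D=X^{1/2}\Delta X^{1/2}$, so that $\mathrm{tr}(\Delta X')=\mathrm{tr}(DZ)$. Put $\gamma=1-\mathrm{Re}X_{uv}\in[0,2]$. Then $\|X^{1/2}w\|^2=2\gamma$ and $\|X^{1/2}\mathbf 1_v\|=1$. Therefore
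$$\mathrm{tr}\,D=y\,\mathrm{Im}X_{uv}-b\gamma,\qquad\|D\|_F\le\sqrt{2\gamma}+b\gamma\le2\sqrt{2\gamma}\le\nu/2 .$$
Over all positive definite $Z$, the new objective is maximized at $Z=(I-D/\nu)^{-1}$. Using $-\ln(1-x)\le x+x^2$ for $|x|\le\frac12$, we obtain
$$\Gamma_b(\sigma+(uv,y))-\Gamma_b(\sigma)\le-\nu\ln\det(I-D/\nu)\le\mathrm{tr}\,D+\frac{\|D\|_F^2}{\nu}\le y\,\mathrm{Im}X_{uv}.$$
Summing over $y=\pm1$ proves the lemma. ∎

Fix $\lambda\ge8$. Let $J=\lceil\log_2(8n)\rceil$, and for $1\le j\le J$ let
$$b_j=\min\Big\{\frac{2^j}{\lambda},\frac1{10J}\Big\}.$$
Given a ranking $h$, define for all pairs of ports
$$X^{(j)}_{uv}=\frac{1-4^{-j}}{1-\mathrm i\,2^{-j}(h_u-h_v)}+4^{-j}\,\mathbb I\{u=v\}.$$
The first term is a positive semidefinite matrix, because $1/(1-\mathrm ix)=\int_0^\infty\exp(-\omega+\mathrm i\omega x)\,d\omega$. Hence $X^{(j)}\in\mathcal C$ and $\ln\det X^{(j)}\ge-nj\ln4$.

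Substitute $X^{(j)}$ in the definition of $\Gamma_{b_j}$ and sum over $j$. With $\psi(x)=x/(1+x^2)$, this gives
$$\sum_{j=1}^J\Big(\Gamma_{b_j}(\sigma)+\frac{8nj\ln4}{b_j}\Big)\ge\sum_{(e,y)\in\sigma}\big(a(yh_e)-\varphi(yh_e)\big),\tag{6}$$
where
$$a(t)=\sum_{j=1}^J(1-4^{-j})\,\psi(2^{-j}t),\qquad \varphi(t)=\sum_{j=1}^Jb_j\,\frac{1+t^2}{4^j+t^2}.$$

We compare $a-\varphi$ with $g$ through three estimates.

1. By the choice of $b_j$, we have $\varphi(t)\le0.1$ for all $t$, and $\varphi(\pm1)\le2\sum_jb_j4^{-j}\le2/\lambda$.

2. The number $c=a(1)$ lies in $[0.64,0.8]$. Its first three terms sum to more than $0.64$, and the whole sum is at most $0.3+\sum_{j\ge2}2^{-j}$.

3. For $3\le t\le2n$, we have $0.9\le a(t)\le3$. To see this, choose $j\ge1$ with $2^{-j}t\in(1,2]$, so that $j+2\le J$. The terms $j$, $j+1$ and $j+2$ contribute at least
$$\tfrac34\cdot\tfrac25+\tfrac{15}{16}\cdot\tfrac25+\tfrac{63}{64}\cdot\tfrac4{17}>0.9 .$$
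For the upper bound, put $x=2^{-j-1}t\in(\frac12,1]$. Using $\psi(x')\le\min\{x',1/x'\}$ for $x'>0$ and summing two geometric series gives $a(t)\le2x+1/x\le3$.

The function $a$ is odd. It follows that
$$a(t)-\varphi(t)\ge c\,g(t)-2/\lambda\qquad\text{for all odd }t\text{ with }|t|\le2n.\tag{7}$$
Indeed, for $t=\pm1$ this is the first estimate. For $t\ge3$ the left side is at least $0.8\ge c$. For $t\le-3$ it is at least $-3.1\ge-5c\ge c\,g(t)$.

Let $U$ be the left side of (6) divided by $c$. It is fair by Lemma 4. By (5), (6) and (7), it satisfies the hypothesis of Lemma 3 with $\kappa=4/\lambda$. Moreover,
$$U(\emptyset)=O\Big(n\sum_{j=1}^Jj\,(\lambda2^{-j}+J)\Big)=O(n\lambda+nJ^3).$$
The resulting algorithm makes at most $\Psi^*+O(\Psi^*/\lambda+n\lambda+n\ln^3n)$ expected mistakes.

Combine the copies for all powers of two $\lambda\in[8,16|V|]$, with horizon $|V|^2$. This costs $O(|V|\ln|V|)$, and the best copy gives the claimed bound. The potentials refer only to $V$ and to edges already presented. Each is a concave log-determinant maximization with polynomially bounded coefficients, which the ellipsoid method solves to inverse polynomial precision in polynomial time. ∎

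### C.4 Proof of Theorem 4

Since $\Psi^*\le\Psi$ and $f$ is nondecreasing, the first hypothesis implies the second. So it suffices to prove $f(K)\ge R_G(K)/12$ under the second, and $f(0)\ge\Lambda_G/8$ under the first.

*The term $R_G$.* Let $k$ be the largest integer in $[1,\max_vd_v]$ for which the numbers $k_v=\min\{d_v,k\}$ satisfy $\sum_v\lfloor k_v/2\rfloor\le K$. We claim that $R_G(K)\le2\sum_v\sqrt{k_v}$. If $k=\max_vd_v$, this follows by letting $\lambda\to\infty$. Otherwise maximality gives $K<\sum_vk_v$, and it follows by taking $\lambda=\sqrt k$.

By symmetry we may assume that the out-ports carry at least half of this sum, so $\sum_{u\text{ out}}\sqrt{k_u}\ge R_G(K)/4$. At each out-port $u$, label $k_u$ edges by fair coins, with sum $S_u$. Give its remaining edges the majority sign, breaking ties arbitrarily. Present all the coin edges first.

Every algorithm makes at least $\sum_uk_u/2$ expected mistakes, while always $\Psi(Y)\le\sum_u(k_u-|S_u|)/2\le K$. Khintchine's inequality $\mathbb E|S_u|\ge\sqrt{k_u/2}$ now gives
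$$f(K)\ge\frac12\sum_u\mathbb E|S_u|\ge\frac{R_G(K)}{8\sqrt2}\ge\frac{R_G(K)}{12}.$$

*The term $\Lambda_G$.* By symmetry assume that $\sum_{u\text{ out}}\ln(1+d_u)\ge\Lambda_G/2$. Give the in-ports distinct even values $h_v$, and order the edges at each out-port by increasing $h_v$. For each out-port $u$, let $t_u=\lfloor\log_2(1+d_u)\rfloor$ and draw $c_u$ independently and uniformly from $\{0,\dots,2^{t_u}-1\}$. Make its first $c_u$ edges positive and the others negative.

A suitable odd $h_u$ has zero loss on all edges at $u$, so $\Psi^*(Y)=0$. Present first the $t_u$ edges that a binary search for $c_u$ would query, for each $u$ in turn. Each of their labels is a fair coin given the past. Averaging over the resulting labelings and orders gives
$$f(0)\ge\frac12\sum_ut_u\ge\frac14\sum_u\log_2(1+d_u)\ge\frac{\Lambda_G}8 .\qquad∎$$

## D Proofs from Section 6

**Proof of Corollary 5.** Run the algorithm of Theorem 3(b) on the $m=\alpha|E|$ training edges in random order. Choose $t$ uniformly from $\{1,\dots,m\}$, and predict every test edge with the rule in force at round $t$.

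Given the first $t-1$ edges, the $t$-th training edge and a random test edge are both uniform among the remaining edges. So the expected number of test mistakes is $(1-\alpha)/\alpha$ times the expected number of online mistakes.

By (1), the value of $\Psi^*$ on the training subgraph is at most the loss there of an optimal ranking for $Y$. That loss has mean $\alpha\Psi^*(Y)$. Apply Theorem 3(b) to the training subgraph and use Jensen's inequality. ∎

**Proof of Theorem 6.** Put $a_i=p_i-\frac12$ and $b_j=q_j-\frac12$, so that $y_{i,j}$ has conditional mean $a_i+b_j$. All estimates below hold with probability tending to one, by Hoeffding's inequality and the law of large numbers. We ignore ports of degree zero.

The Bayes error rate tends to $\frac12(1-\mathbb E|a_i+b_j|)=\frac13$. The signed degree of source $i$ is $Na_i+O(\sqrt{N\ln N})$, uniformly in $i$. Hence $\Psi_{\rm out}/N^2$ tends to $\frac12(1-\mathbb E|a_i|)=\frac38$. As $\Psi^*\le\Psi\le\Psi_{\rm out}$, it remains to bound $\Psi^*$ from below. We do so with a feasible point of the maximization in (1).

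Let $z_{i,j}=\mathrm{sgn}(a_i+b_j)$ if $|a_i+b_j|>\frac12$, and $z_{i,j}=0$ otherwise. Then $z$ vanishes on $(\frac34+o(1))N^2$ edges. Direct integration gives $\mathbb E[z_{i,j}\mid a_i]=a_i$ and $\mathbb E[z_{i,j}\mid b_j]=b_j$. Consequently, at every port,
$$\delta_v=s_v(Y)-s_v(z)=O(\sqrt{N\ln N}).$$
We remove these discrepancies by small changes on edges where $z$ vanishes.

Call a port *central* if its parameter $a_i$ or $b_j$ lies in $[-\frac14,\frac14]$. Every port is joined to at least $N/5$ central ports whose parameter has the opposite sign, and $z$ vanishes on these edges. For each noncentral port $v$, add to these edges equal amounts that sum to $\delta_v$. This removes the discrepancy at $v$. At central ports it leaves discrepancies $\delta'_v=O(\sqrt{N\ln N})$.

Let $C_1$ and $C_2$ be the sets of central out-ports and central in-ports. The discrepancies have the same sum $T$ on both sets, because each edge contributes equally to both sides. The vector $z$ vanishes on all of $C_1\times C_2$. Add to each such edge $uv$ the amount
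$$\frac{\delta'_u}{|C_2|}+\frac{\delta'_v}{|C_1|}-\frac{T}{|C_1||C_2|},$$
which removes the remaining discrepancies.

The resulting vector $z'$ satisfies $s(z')=s(Y)$. It differs from $z$ only where $z=0$, and there by $O(\sqrt{\ln N/N})$. So $z'\in[-1,1]^E$ for large $N$, and (1) gives
$$\Psi^*(Y)\ge\frac12\sum_e(1-|z'_e|)=\Big(\frac38-o(1)\Big)N^2 .\qquad∎$$
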